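# Consistent Convex Surrogates for Losses that Couple Several Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite loss that evaluates a predictor at one input has a consistent convex surrogate, which can be chosen polyhedral or smooth. For losses that evaluate the same predictor at several inputs, such as losses on pairs or bags, existence has been studied one loss at a time. We settle it for all finite losses using a surrogate that resembles the max-min construction of Nowak-Vila, Bach and Rudi, with one adversary per input. There are three cases, distinguished by linear programs that depend only on the loss. In the first, the loss reduces to single-input losses. In the second, the max-min surrogate is consistent with a linear comparison inequality, but no convex surrogate with a Lipschitz gradient is consistent, and neither is any convex surrogate with a fixed deterministic decoder. In the third, no convex surrogate is consistent. In every case the max-min surrogate has the best worst-case limiting risk among convex surrogates.

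## 1. Introduction

In many learning problems one observation involves several inputs, and the same predictor is applied to each. An annotator may say that two documents share a topic, that one item is better than another, or that a bag contains a positive instance. The risk then cannot be minimized separately at each input, which is the starting point of the usual calibration theory.

For a single input, the existence of consistent convex surrogates is well understood. Every finite loss has one (Ramaswamy & Agarwal, 2016). A polyhedral one is obtained by conjugating the negative Bayes risk (Duchi et al., 2018; Fathony et al., 2018; Finocchiaro et al., 2024). Nowak-Vila et al. (2020) developed this max-min construction for structured outputs and gave a linear comparison inequality. Finocchiaro et al. (2024) asked for broad results comparing polyhedral and smooth surrogates. Linear comparison inequalities were a candidate advantage of the former (Frongillo & Waggoner, 2021), but smooth surrogates are now known to achieve them too (Cao et al., 2025; Mohri & Zhong, 2026).

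For coupled predictions, the known answers concern particular losses. Duchi et al. (2010) conjectured, from the NP-hardness of feedback arc set, that convex score-based surrogates are inconsistent for pairwise ranking. Calauzènes et al. (2012) proved this. Convex margin losses also fail for adversarial classification (Meunier et al., 2022; Frank & Niles-Weed, 2023). Laha et al. (2025) list several such failures and remark on the lack of a general recipe. We know of no criterion that says which coupled losses admit a consistent convex surrogate. We give one, through the following contributions:

- We define a max-min surrogate for coupled losses (Definition 3.1). We determine when its Bayes risk equals that of the loss, and then prove a linear comparison inequality and a generalization bound (Theorems 3.2–3.4).
- We show that no convex surrogate has a better worst-case limiting risk. In particular, if any convex surrogate is consistent, this one is (Theorem 4.1).
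- We show that fixed decoders (Theorem 4.2) and smooth surrogates (Theorem 4.3) work only for losses that reduce to the single-input case. Thus, for coupled losses, polyhedral surrogates solve problems that no smooth surrogate solves in any finite dimension.

The first two contributions draw on valued constraint satisfaction. On a finite input space, minimizing our surrogate is the *basic linear programming relaxation*, whose exactness was characterized by Kolmogorov et al. (2015). The lifting argument for Theorem 4.1 adapts ideas of Ene et al. (2013) and Barto & Butti (2022). We know of no counterpart to Theorems 4.2 and 4.3 in that literature, and they take up most of the proofs.

## 2. Surrogate Methods for Coupled Predictions

### 2.1. A Motivation from Must-Link Pairs

Suppose that we learn $f:\mathcal X\to\{0,1\}$ from labelled points and from pairs declared to be in the same class. A pair costs $1(f(x_1)\ne f(x_2))$. Given scores $v_i=g(x_i)\in[0,1]$, two familiar surrogates are $(v_1-v_2)^2$ and $|v_1-v_2|$.

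**Smooth surrogates.** Consider a chain of $n$ pairs. Giving its ends different labels costs at least $1$, whatever $n$ is. Under the quadratic surrogate the scores can drift from $0$ to $1$ at total cost $1/n$, so the link between the ends fades.

**Polyhedral surrogates.** Under $|v_1-v_2|$ the drift still costs $1$. Moreover, $|v_1-v_2|$ is the expected loss after thresholding both scores at one uniformly random level (Lovász, 1983). A fixed threshold does not suffice, since nearly equal scores can fall on opposite sides of it.

We will show that both failures occur for every loss that truly couples predictions.

### 2.2. General Setting

Let $\mathcal X$ be an infinite standard Borel space, $\mathcal Z$ a set of $K$ predictions, $\mathcal Y$ a finite set of labels, and $r\ge1$. A *loss* is a function $L:\mathcal Z^r\times\mathcal Y\to[0,1]\cap\mathbb Q$. Maps act on tuples coordinatewise. For a distribution $\rho$ on $\mathcal X^r\times\mathcal Y$ and a measurable $f:\mathcal X\to\mathcal Z$, let
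$$\mathcal E(f)=\mathbb E\,L\big(f(x_1),\dots,f(x_r),y\big),\qquad \mathcal E^\star=\inf_f\mathcal E(f).$$

**Example 2.1 (Must-link pairs).** Let $\operatorname{dist}\le1$ be a rational metric on $\mathcal Z$, and let $r=2$. A label $y\in\mathcal Z$ costs $\operatorname{dist}(z_1,y)$. The additional label "same" costs $\operatorname{dist}(z_1,z_2)$.

**Example 2.2 (Multiple instances).** Here $\mathcal Z=\mathcal Y=\{0,1\}$, $r\ge2$ and $L(z,y)=1(\max_iz_i\ne y)$.

**Example 2.3 (Grading from preferences).** Here $\mathcal Z=\{1,\dots,K\}$, the first input of each pair is the preferred one, and $L(z)=1(z_1<z_2)+\frac12 1(z_1=z_2)$.

**Surrogates and decoders.** A *convex surrogate* is a function $S:(\mathbb R^k)^r\times\mathcal Y\to[0,\infty)$, for any finite $k$, that is jointly convex in the $r$ scores. It is *smooth* if each $S(\cdot,y)$ has a Lipschitz gradient. For measurable $g:\mathcal X\to\mathbb R^k$, let
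$$\mathcal R(g)=\mathbb E\,S\big(g(x_1),\dots,g(x_r),y\big),\qquad\mathcal R^\star=\inf_g\mathcal R(g).$$
A sequence $(g_n)$ is *minimizing* if $\mathcal R(g_n)\to\mathcal R^\star$. A *decoder* is a measurable map $d:\mathbb R^k\to\mathcal Z$.

**Definition 2.4 (Consistency).** The surrogate $S$ is consistent

- *with a fixed decoder* if there is a $d$ such that $\mathcal E(d\circ g_n)\to\mathcal E^\star$ for every $\rho$ and every minimizing sequence;
- *with a tuned decoder* if $\inf_d\mathcal E(d\circ g_n)\to\mathcal E^\star$ for every $\rho$ and every minimizing sequence.

The first notion is the standard one. The second is weaker, and covers decoders drawn at random or chosen on validation data. Our positive results need only random decoders that do not depend on $\rho$.

**Two properties of the loss.** Call $\mathcal Z_0\subseteq\mathcal Z$ *sufficient* if every finitely supported $\rho$ has an optimal predictor with values in $\mathcal Z_0$. The loss is *separable* if, for some sufficient $\mathcal Z_0$, it is additive on $\mathcal Z_0^r$:
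$$L(z,y)=\textstyle\sum_{i=1}^rL_i(z_i,y).$$
The loss *has midpoints* if there is a random commutative operation $\odot:\mathcal Z^2\to\mathcal Z$ such that
$$\mathbb E\,L(z\odot z',y)\le\tfrac12L(z,y)+\tfrac12L(z',y)\qquad\text{for all }z,z'\in\mathcal Z^r,\ y\in\mathcal Y.\tag{1}$$
This is known as a binary symmetric fractional polymorphism. Both properties can be checked by linear programming (see Lemma C.1 for sufficiency).

**Theorem 2.5 (Classification).** *For every loss $L$:*

1. *Some convex surrogate is consistent with a tuned decoder if and only if $L$ has midpoints.*
2. *Some convex surrogate is consistent with a fixed decoder if and only if $L$ is separable.*
3. *Some smooth convex surrogate is consistent with a tuned decoder if and only if $L$ is separable.*

Part 1 follows from Theorems 3.3 and 4.1. Parts 2 and 3 follow from Theorems 4.2 and 4.3 and Lemma C.2.

Thapper & Živný (2016) proved that minimizing the empirical risk over all predictors is polynomial-time solvable when (1) holds and NP-hard otherwise. The computational heuristic of Duchi et al. (2010) therefore identifies the right boundary for every finite loss. Theorem 2.5 itself uses no complexity assumption.

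## 3. Max-Min Surrogate for Coupled Losses

For a single-input loss $L(z,y)=\varphi(z)^\top A\varphi(y)$, with $\mathcal M=\operatorname{hull}\varphi(\mathcal Y)$, the surrogate of Nowak-Vila et al. (2020) at a score $s$ is
$$\max_{\nu\in\mathcal M}\min_z\ \varphi(z)^\top A\nu+s^\top(\nu-\varphi(y)).$$
Substituting $s=-A^\top v$ and $\mu=A(\nu-\varphi(y))$ gives
$$\max_\mu\min_z\ L(z,y)+\mu^\top(\varphi(z)-v).$$
In this form, an adversary perturbs the costs of the predictions, pays for the perturbation at prices $v$, and faces a best response. Our surrogate has a similar form, in which each input has its own perturbation and the best response is joint.

From now on, $\varphi(z)\in\mathbb R^{\mathcal Z}$ is the indicator vector of $z$.

**Definition 3.1 (Coupled max-min loss).** For $v_1,\dots,v_r\in\mathbb R^{\mathcal Z}$, let
$$S_{\rm mm}(v,y)=\max_{\mu_1,\dots,\mu_r\in[-1,1]^{\mathcal Z}}\ \min_{z\in\mathcal Z^r}\ L(z,y)+\sum_{i=1}^r\mu_i^\top(\varphi(z_i)-v_i).\tag{2}$$

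This function is convex, polyhedral and nonnegative, and $S_{\rm mm}(\varphi(z),y)=L(z,y)$ (Lemma A.1). In this section $\mathcal R$ denotes its risk. The proofs are in Appendix B.

### 3.1. Matching Bayes Risks

For a single input, the max-min loss always has the same Bayes risk as $L$. For coupled losses this becomes a condition on $L$.

**Theorem 3.2 (Bayes risks).** *We have $\mathcal R^\star=\mathcal E^\star$ for every $\rho$ if and only if $L$ has midpoints.*

### 3.2. Comparison Inequality

A random decoder is drawn once and then applied to all inputs.

**Theorem 3.3 (Comparison inequality).** *Suppose that $L$ has midpoints. For each integer $m\ge1$ there is a random decoder $d_m$, whose law depends only on $L$ and $m$, such that for all $\rho$ and $g$,*
$$\mathbb E\,\mathcal E(d_m\circ g)-\mathcal E^\star\le\mathcal R(g)-\mathcal R^\star+\frac{rK}{2m}.$$
*In particular, $S_{\rm mm}$ is consistent with a tuned decoder.*

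*Moreover, add one real coordinate $w_i$ to each score and set*
$$S^+((v,w),y)=S_{\rm mm}(v,y)+rK2^{-w_1-1}+\textstyle\sum_i|w_i-w_1|.$$
*This convex surrogate has a single random decoder for which the inequality holds without the last term.*

*Sketch of the proof.* Round the scores to a grid. A distribution on tuples of grid points is itself a learning problem, and its predictors are decoders. Theorem 3.2 gives a good decoder for each such distribution. The minimax theorem then gives one random decoder for all of them. ∎

### 3.3. Generalization of Regularized ERM

Let $\mathcal G$ be the product of $K$ copies of a separable RKHS with a measurable kernel bounded by $\kappa^2$, and put $\Lambda=r\kappa\sqrt K$. Given $n$ independent observations, let $g_n$ minimize the empirical max-min risk plus $\Lambda n^{-1/2}\|g\|_{\mathcal G}^2$.

**Theorem 3.4 (Generalization).** *If $L$ has midpoints, then*
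$$\mathbb E\,\mathcal E(d_n\circ g_n)-\mathcal E^\star\le\inf_{g\in\mathcal G}\Big\{\mathcal R(g)-\mathcal R^\star+\frac{\Lambda(\|g\|_{\mathcal G}^2+2)}{\sqrt n}\Big\}+\frac{rK}{2n}.$$

The bound is $O(n^{-1/2})$ if $\varphi\circ f^\star$ agrees almost surely with a member of $\mathcal G$ for some optimal $f^\star$. It tends to zero whenever $\mathcal G$ is dense in $L^1$ of the average input marginal.

## 4. Comparison with Other Convex Surrogates

**Max-min is optimal for every loss.** For a convex surrogate $S$, define its worst-case limiting risk at noise level $t$ by
$$\Gamma_S(t)=\sup\Big\{\limsup_n\inf_d\mathcal E(d\circ g_n)\ :\ \rho\text{ with }\mathcal E^\star\le t,\ (g_n)\text{ minimizing}\Big\}.$$

**Theorem 4.1 (Optimality).** *For every loss, every convex surrogate $S$ and every $t>\min L$, we have $\Gamma_{S_{\rm mm}}(t)\le\Gamma_S(t)$. If $S$ is consistent with a tuned decoder, then $L$ has midpoints.*

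*Sketch of the proof.* Split each input into copies and rewire the observations so that an actual predictor attains the max-min value. By Jensen's inequality, a convex surrogate gains nothing from telling the copies apart. See Appendix B.3. ∎

**Fixed decoders.** The boundary effect of Section 2.1 also underlies the negative results for adversarial classification cited above. It occurs for every non-separable loss.

**Theorem 4.2 (Fixed decoders).** *If $L$ is not separable, no convex surrogate is consistent with a fixed decoder.*

*Sketch of the proof.* We build a problem in which two inputs must receive the same prediction, either $a$ or $b$. As the distribution moves from favouring $a$ to favouring $b$, their common score crosses a decoding boundary. There, an arbitrarily cheap perturbation separates their predictions. See Appendices C and D. ∎

**Smooth surrogates.** A better decoder cannot repair the failure of smooth surrogates.

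**Theorem 4.3 (Smooth surrogates).** *If $L$ is not separable, no smooth convex surrogate is consistent, even with a tuned decoder.*

*Sketch of the proof.* A preference between $a$ and $b$ at one end of a chain of agreement constraints reaches the other end undiminished. Its effect on the gradient of a smooth surrogate tends to zero with the length of the chain. In finite dimension, a finite mixture of chains cancels the remaining gradient exactly. We obtain two inputs with the same optimal score and different optimal predictions. See Appendix E. ∎

The Lipschitz condition matters, because a differentiable surrogate can approach a kink at infinity. Write $S_{\rm mm}(\cdot,y)=\max_j\ell_{j,y}$ with affine $\ell_{j,y}$, and let $\tau=e^{-w_1}$ for an additional score coordinate $w_1$. Then $\tau\log\sum_j\exp(\ell_{j,y}(v)/\tau)$ is convex and $C^\infty$. It dominates $S_{\rm mm}$ and has the same optimal risk, so it is consistent with a tuned decoder whenever $S_{\rm mm}$ is.

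## 5. Classification of Specific Losses

| Loss | Convex, tuned decoder | Convex, fixed decoder | Smooth, tuned decoder |
|---|---|---|---|
| Two grades from preferences | yes | yes | yes |
| Must-link, two classes or tree distance | yes | no | no |
| Must-link, 0-1 distance, $K\ge3$ | no | no | no |
| Multiple instances | no | no | no |
| Three or more grades | no | no | no |

**Must-link pairs on a tree.** Let $\operatorname{dist}$ be the normalized graph distance of a rooted tree with $K\ge2$ vertices. The midpoint of two vertices is a vertex or the middle of an edge. Following Kolmogorov (2011), round all midpoints towards the root or all away from it, each with probability $\frac12$. The expected distance between two rounded midpoints equals the distance between the midpoints. Convexity of the distance in a tree then gives (1). Only $\mathcal Z$ is sufficient and the distance is not additive, so the loss is not separable.

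**Must-link pairs with the 0-1 distance.** Take distinct classes $a,b,c$ and assume (1). The class labels force $a\odot b\in\{a,b\}$, and likewise for the other pairs. Hence $a\odot b$, $a\odot c$ and $b\odot c$ are never all equal, and at least two of their three pairwise comparisons are disagreements. But (1), applied to $(a,a)$ and $(b,c)$ and to the analogous pairs, bounds the probability of each disagreement by $\frac12$. This is a contradiction.

**Multiple instances.** Assume (1). Taking $y=0$ and $z=z'=0$ gives $0\odot0=0$. Taking $y=1$ and two distinct unit vectors gives $0\odot1=1$. Taking $y=0$, $z=0$ and $z'=(1,\dots,1)$ then gives $1\le\frac12$.

**Grades.** For $K=2$ the loss is $(1+z_2-z_1)/2$, which is additive. For $K\ge3$, the single pair $(x,x)$ has $\mathcal E^\star=\frac12$. Averaging the embeddings of $(3,2)$, $(2,1)$ and $(1,3)$ gives max-min risk at most $\frac13$. By Theorem 3.2 there are no midpoints.

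## 6. Conclusion

We determined which finite coupled losses admit a consistent convex surrogate, which admit a smooth one, and which admit a fixed decoder. The coupled max-min surrogate succeeds whenever any convex surrogate does.

The classification concerns consistency over all joint distributions of the inputs and the label. The negative results need not apply to restricted families, such as independently labelled items in bipartite ranking or the nested histories of Laha et al. (2025). Classifying such families, and treating infinite prediction sets, is left open.

---

## Organization of the Appendix

- **A. Notation and Basic Properties**
- **B. Theoretical Properties of the Max-Min Surrogate.** Proofs of Theorems 3.2–3.4 and 4.1.
- **C. Structure of the Loss.** Separable losses, and the construction of an agreement constraint from a non-separable loss.
- **D. Fixed Decoders.** Proof of Theorem 4.2.
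- **E. Smooth Surrogates.** Proof of Theorem 4.3.

## A. Notation and Basic Properties

An *instance* $I$ consists of a finite set of nodes and finitely many nonnegatively weighted *terms* $(x_1,\dots,x_r,y)$. Nodes may repeat within a term. After normalization, an instance is a finitely supported distribution.

A *labelling* maps nodes to $\mathcal Z$. We write $\mathcal E_I$ and $\mathcal R_I$ for the weighted sums of losses and of surrogate losses. Let $\operatorname{opt}(I)=\min\mathcal E_I$, and let $\operatorname{mm}(I)$ be the optimal max-min risk. The loss is *tight* if $\operatorname{mm}(I)=\operatorname{opt}(I)$ for all $I$.

Let $\Delta$ be the probability simplex in $\mathbb R^{\mathcal Z}$, and let $\Delta_m$ be its points with coordinates in $\frac1m\mathbb Z$. For a distribution $\pi$ on $\mathcal Z^r$, write $\pi_i$ for its $i$-th marginal.

**Lemma A.1.** *The function $S_{\rm mm}$ is nonnegative and $1$-Lipschitz for the norm $\sum_i\|v_i\|_1$. For $q\in\Delta^r$,*
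$$S_{\rm mm}(q,y)=\min\{\mathbb E_{z\sim\pi}L(z,y):\pi_i=q_i\text{ for all }i\}.\tag{3}$$
*There are measurable maps $\Pi:\mathbb R^{\mathcal Z}\to\Delta$ and $\Pi_m:\mathbb R^{\mathcal Z}\to\Delta_m$ such that*
$$S_{\rm mm}(\Pi v,y)\le S_{\rm mm}(v,y),\qquad S_{\rm mm}(\Pi_mv,y)\le S_{\rm mm}(v,y)+\frac{rK}{2m}.\tag{4}$$

*Proof.* The minimax theorem applied to (2) gives
$$S_{\rm mm}(v,y)=\min_\pi\ \mathbb E_\pi L(z,y)+\textstyle\sum_i\|\pi_i-v_i\|_1,\tag{5}$$
which proves the first assertion.

Let $\check L(q,y)$ be the right side of (3). By resampling each coordinate through a maximal coupling, we can change the marginals from $q$ to $q'$ while changing the tuple with probability at most $\frac12\sum_i\|q_i-q_i'\|_1$. Since $0\le L\le1$, the function $\check L$ is $\frac12$-Lipschitz. Together with (5), this proves (3).

Let $\Pi v_i$ be the normalized positive part of $v_i$, or the uniform vector if that part is zero. This is an $\ell_1$-nearest point of $\Delta$, so $\|\pi_i-\Pi v_i\|_1\le2\|\pi_i-v_i\|_1$ for every $\pi$. Taking $\pi$ optimal in (5) and using the Lipschitz bound on $\check L$ gives the first inequality of (4). For the second, round $\Pi v_i$ to $\Delta_m$ with $\ell_1$ error at most $K/m$. ∎

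In particular, $S_{\rm mm}(\varphi(z),y)=L(z,y)$, so the optimal max-min risk never exceeds $\mathcal E^\star$.

Also, $\operatorname{mm}(I)$ is the value of a linear program. It has a variable $q_x\in\Delta$ for each node and, for each term, a distribution $\pi$ with $\pi_i=q_{x_i}$. This is the basic LP relaxation, for which we use the following result.

**Theorem A.2 (Kolmogorov et al., 2015).** *Suppose that a finite set of rational-valued cost functions on a finite domain admits a binary symmetric fractional polymorphism. Then the basic LP relaxation of every instance built from these functions has the same value as the instance.*

Thus a loss with midpoints is tight. Real weights are covered because both values are continuous in the weights.

## B. Theoretical Properties of the Max-Min Surrogate

### B.1. Proofs of Theorems 3.2 and 3.3

Suppose that $L$ is tight. A distribution on $\Delta_m^r\times\mathcal Y$ is an instance $I$ with node set $\Delta_m$. Using the identity as score function, we get
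$$\min_{d:\Delta_m\to\mathcal Z}\mathbb E\,L(d(q),y)=\operatorname{opt}(I)=\operatorname{mm}(I)\le\mathbb E\,S_{\rm mm}(q,y).$$
By the minimax theorem for finite games, there is a random map $d:\Delta_m\to\mathcal Z$ such that
$$\mathbb E_d\,L(d(q),y)\le S_{\rm mm}(q,y)\qquad\text{for all }q\in\Delta_m^r,\ y\in\mathcal Y.\tag{6}$$
Put $d_m=d\circ\Pi_m$. By (4), for all $v$ and $y$,
$$\mathbb E\,L(d_m(v),y)\le S_{\rm mm}(v,y)+\frac{rK}{2m}.\tag{7}$$
Integrating against $\rho$ and letting $m\to\infty$ shows that $\mathcal E^\star\le\mathcal R^\star$. The two are therefore equal, and (7) gives the comparison inequality.

For $m=2$, define $a\odot b=d(\frac12\varphi(a)+\frac12\varphi(b))$. Then (6) and convexity give (1). Together with Theorem A.2, this shows that tightness, midpoints and equality of all Bayes risks are equivalent.

It remains to treat $S^+$. Draw $d_1,d_2,d_4,\dots$ and a uniform $\theta\in[0,1]$ independently. Decode $(v_i,w_i)$ as $d_{m_i}(v_i)$, where
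$$m_i=2^{\max(0,\lceil w_i+\theta\rceil)}.$$
Then $m_1\ge2^{w_1}$ and $\mathbb P(m_i\ne m_1)\le|w_i-w_1|$. By (7) and $L\le1$, the expected loss is at most $S^+((v,w),y)$. Taking constant $w\to\infty$ shows that the optimal risk of $S^+$ is $\mathcal E^\star$. ∎

### B.2. Proof of Theorem 3.4

By Lemma A.1, the loss is convex and $\Lambda$-Lipschitz as a function of $g\in\mathcal G$. For such losses, ERM with penalty $\lambda\|g\|_{\mathcal G}^2$ satisfies
$$\mathbb E\,\mathcal R(g_n)\le\mathcal R(g)+\lambda\|g\|_{\mathcal G}^2+\frac{2\Lambda^2}{\lambda n}\qquad\text{for all }g\in\mathcal G$$
(Shalev-Shwartz & Ben-David, 2014, Corollary 13.8). Take $\lambda=\Lambda/\sqrt n$ and apply Theorem 3.3 with $m=n$. ∎

### B.3. Proof of Theorem 4.1

**Lemma B.1 (Lifting).** *For every instance $I$ there is an instance $I'$, of the same total weight, with $\operatorname{opt}(I')\le\operatorname{mm}(I)$ and the following property. Every convex surrogate has a minimizing sequence on $I'$ such that $\mathcal E_{I'}(d\circ g_n)\ge\operatorname{opt}(I)$ for all $d$ and $n$.*

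*Proof.* The basic LP has a rational feasible polytope, so it has a rational optimal solution. Let $m$ be a common denominator. The nodes of $I'$ are the pairs $(x,j)$ with $1\le j\le m$. Choose a labelling $f$ such that $f(x,\cdot)$ has empirical distribution $q_x$.

Consider a term $(x_1,\dots,x_r,y)$ with LP distribution $\pi$. List tuples $z^1,\dots,z^m$ with empirical distribution $\pi$. Since $\pi_i=q_{x_i}$, there are permutations $\sigma_i$ with $f(x_i,\sigma_i(j))=z^j_i$ for all $j$. Divide the weight of the term equally among the $m$ terms
$$\big((x_1,\sigma_1(j)),\dots,(x_r,\sigma_r(j)),y\big).$$
Then $\mathcal E_{I'}(f)=\operatorname{mm}(I)$.

Because the $\sigma_i$ are permutations, Jensen's inequality shows that replacing $g(x,j)$ by its average over $j$ cannot increase the surrogate risk. Hence some minimizing sequence does not depend on $j$. Decoding it gives labellings of $I$, which cost at least $\operatorname{opt}(I)$. ∎

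If $S$ is consistent with a tuned decoder, the lemma gives $\operatorname{opt}(I)\le\operatorname{opt}(I')\le\operatorname{mm}(I)$. So $L$ is tight and has midpoints.

For the first assertion, let $\Gamma(t)$ be the supremum of $\operatorname{opt}(I)$ over normalized instances with $\operatorname{mm}(I)\le t$. Lemma B.1 gives $\Gamma\le\Gamma_S$. The function $\Gamma$ is nondecreasing, and weighted disjoint unions show that it is concave on $[\min L,\infty)$. It is therefore continuous for $t>\min L$.

Given $\rho$ and $g$, push $\rho$ forward by $\Pi_m\circ g$ to an instance on $\Delta_m$. Its optimal labelling defines a decoder. By (4), with $\mathcal R$ the max-min risk,
$$\inf_d\mathcal E(d\circ g)\le\Gamma\big(\mathcal R(g)+rK/(2m)\big).$$
If $\mathcal E^\star\le t$, every minimizing sequence has $\lim\mathcal R(g_n)\le t$. Taking $m=n$ gives $\Gamma_{S_{\rm mm}}(t)\le\Gamma(t)$. ∎

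## C. Structure of the Loss

The reductions below adapt the techniques of cores, pinning and exchange graphs (Thapper & Živný, 2016). We prove the versions that we need.

### C.1. Sufficient Sets and Separable Losses

**Lemma C.1.** *A set $\mathcal Z_0$ is sufficient if and only if there is a random map $h:\mathcal Z\to\mathcal Z_0$ with $\mathbb E\,L(h(z),y)\le L(z,y)$ for all $z,y$. In that case, restricting $L$ to $\mathcal Z_0$ preserves $\mathcal E^\star$ for every $\rho$, and preserves both notions of consistency.*

*Proof.* A distribution on $\mathcal Z^r\times\mathcal Y$ is an instance on $\mathcal Z$. Sufficiency gives a map into $\mathcal Z_0$ that costs no more than the identity on this instance. The minimax theorem then gives the random map. The converse and the equality of Bayes risks are immediate.

If a map $h_0$ has probability $\alpha>0$, then
$$\mathcal E(h_0\circ f)-\mathcal E^\star\le(\mathcal E(f)-\mathcal E^\star)/\alpha.$$
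So any decoder $d$ may be replaced by $h_0\circ d$. ∎

**Lemma C.2.** *A separable loss has a smooth convex surrogate that is consistent with a fixed decoder.*

*Proof.* We use the usual least-squares construction. For $v_i\in\mathbb R^{\mathcal Z_0}$, let $S(v,y)=\sum_i\|v_i-L_i(\cdot,y)\|_2^2$, and decode to a smallest coordinate.

Draw $i$ uniformly, put $X=x_i$, and let $c(X)=\mathbb E[L_i(\cdot,y)\mid X]$. For $f$ with values in $\mathcal Z_0$,
$$\mathcal E(f)=r\,\mathbb E\,c_{f(X)}(X),\qquad\mathcal R(g)-\mathcal R^\star=r\,\mathbb E\|g(X)-c(X)\|_2^2.$$
By Lemma C.1,
$$\mathcal E(d\circ g)-\mathcal E^\star\le2r\,\mathbb E\|g(X)-c(X)\|_\infty\le2\sqrt{r(\mathcal R(g)-\mathcal R^\star)}.\qquad∎$$

To prove Theorems 4.2 and 4.3, suppose for contradiction that a non-separable loss has a consistent surrogate $S$ of the stated kind. Restrict the loss to a minimal sufficient set. By Lemmas C.1 and B.1, we may assume from now on that

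$$L\text{ is tight, }L\text{ is not additive on }\mathcal Z^r,\text{ and no proper subset of }\mathcal Z\text{ is sufficient.}\tag{8}$$

### C.2. Pinning a Prediction

**Lemma C.3.** *Under (8), there is an instance $J$ with node set $\mathcal Z$ whose only optimal labelling is the identity.*

*Proof.* Consider all instances on $\mathcal Z$ for which the identity is optimal. Adding two of them intersects their sets of optimal labellings. Let $G$ be the intersection of all these sets. Since there are finitely many labellings, some instance $J$ has optimal set exactly $G$.

Let $f$ be optimal for an arbitrary instance $I$. Renaming each node $x$ as $f(x)$ gives an instance on $\mathcal Z$ for which the identity is optimal. Hence $\sigma\circ f$ is optimal for $I$ whenever $\sigma\in G$. It follows that $\sigma(\mathcal Z)$ is sufficient, so $\sigma$ is a bijection. Taking $I=J$ shows that $G$ is closed under composition. Thus $G$ is a group.

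The score $g(x)=|G|^{-1}\sum_{\sigma\in G}\varphi(\sigma(x))$ is constant on the orbits of $G$. By convexity, its max-min risk is at most $\operatorname{opt}(J)$. Merge each orbit into one node and apply tightness. This gives an optimal labelling of $J$ that is constant on orbits. It belongs to $G$ and so is injective. Hence every orbit is a singleton. ∎

A *gadget* is an instance with one or two distinguished nodes, called terminals. Its *cost* is the minimum of $\mathcal E_I$ given the predictions at the terminals. Its *surrogate cost* is the infimum of $\mathcal R_I$ given their scores. The surrogate cost is finite, nonnegative and convex, hence continuous. Gluing gadgets at terminals, with their other nodes kept disjoint, adds both kinds of cost.

For $c\in\mathcal Z$, take $J$ with terminal $c$, and denote its cost by $u_c$ and its surrogate cost by $U_c$. The unique minimizer of $u_c$ is $c$. Rescale the weights so that $\max u_c-\min u_c\le\frac14$ for all $c$.

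### C.3. An Agreement Constraint

**Lemma C.4.** *Under (8), there are $a\ne b$ and a two-terminal gadget whose cost $e$ is minimized exactly at $(a,a)$ and $(b,b)$, and is at least $\min e+1$ elsewhere. Its cost and surrogate cost are symmetric in the terminals.*

*Proof.* **1st step. The graph of ties is connected.** Call $c$ and $c'$ adjacent if, for some strictly positive $p$, the set of minimizers of $\sum_sp_su_s$ is $\{c,c'\}$. Write $\ell_z=(u_s(z))_{s\in\mathcal Z}$, so that this function is $z\mapsto p^\top\ell_z$.

Each $z$ is the unique minimizer on a nonempty open set of positive $p$. Thus the points $\ell_z$ are distinct. No three are collinear, since the middle one could never be a unique minimizer. So three predictions can tie only on finitely many subspaces of codimension two.

Any two of these open sets are joined by a segment that avoids those subspaces. Along it, the minimizers form a singleton or an adjacent pair. Their connected component is locally constant along the segment, so the graph is connected.

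**2nd step. An interaction between two ties.** A function on a product set is additive if all its mixed differences in two coordinates vanish. Since $L$ is not additive, we can fix a label and all but two coordinates so that the remaining function $\psi$ satisfies
$$\psi(a,a')+\psi(b,b')-\psi(a,b')-\psi(b,a')\ne0\tag{9}$$
for some $a,b,a',b'$. Mixed differences add along paths in each coordinate. By the first step, we may therefore assume that $a,b$ are adjacent and that $a',b'$ are adjacent. Exchanging $a'$ and $b'$ if necessary, assume that (9) is negative.

**3rd step. Construction.** Start from one term with this label on $r$ distinct nodes. The two free coordinates are the terminals. Nonnegative multiples of $u_a$ and $u_b$ can shift the cost of $b$ relative to $a$ by any real amount, and likewise for $a',b'$.

Choose the two shifts so that $(a,a')$ ties with $(b,b')$ and $(a,b')$ ties with $(b,a')$. By (9), the first two pairs are strictly cheaper. Now add, with large weights, the gadgets witnessing the two adjacencies and the gadgets pinning the other $r-2$ nodes. The resulting cost is minimized exactly at $(a,a')$ and $(b,b')$.

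Take two copies, identify their second terminals, and make that node internal. This gadget is symmetric and has the required minimizers. Rescaling gives the gap. ∎

We call this gadget a *link*, and denote its surrogate cost by $F$.

## D. Fixed Decoders

*Proof of Theorem 4.2.* Suppose that $S$ is consistent with the decoder $d$. For $t\in(0,1)$, attach the gadget with cost $(1-t)u_a+tu_b$ to both terminals of a link.

Together, the attached costs vary by at most $\frac12$. Hence every optimal labelling gives the terminals $(a,a)$ or $(b,b)$. Only the first is optimal for $t$ near $0$, and only the second for $t$ near $1$. The surrogate cost is
$$\Phi_t(v,v')=F(v,v')+(1-t)\big(U_a(v)+U_a(v')\big)+t\big(U_b(v)+U_b(v')\big).$$

There are finitely many labellings. So consistency gives $\varepsilon_t>0$ such that $(d(v),d(v'))$ is an optimal pair whenever $\Phi_t(v,v')<\inf\Phi_t+\varepsilon_t$. Let
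$$O_t=\{v:\Phi_t(v,v)<\inf\Phi_t+\varepsilon_t\}.$$
This set is convex. It is nonempty because $\Phi_t$ is convex and symmetric.

If $v\in O_t$, then $(v,v')$ satisfies the same strict inequality for all $v'$ near $v$, so $d(v')=d(v)$. Thus $d$ is locally constant on $O_t$, and it takes a single value $z_t$ there.

Fix $t$ and $\eta>0$. All summands of $\Phi_t$ are nonnegative, so for $t'$ close enough to $t$,
$$(1+\eta)^{-1}\Phi_t\le\Phi_{t'}\le(1+\eta)\Phi_t.$$
Choose $\eta$ with $(1+\eta)^2\inf\Phi_t<\inf\Phi_t+\varepsilon_t$. Then a sufficiently accurate diagonal near-minimizer of $\Phi_{t'}$ gives a point of $O_t\cap O_{t'}$.

Hence $z_t$ is locally constant, and so constant, on $(0,1)$. But it equals $a$ near $0$ and $b$ near $1$, a contradiction. ∎

## E. Smooth Surrogates

A finite convex function $H$ has a $\beta$-Lipschitz gradient if and only if
$$H(v+h)+H(v-h)-2H(v)\le\beta\|h\|^2\qquad\text{for all }v,h.$$
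This inequality passes to finite pointwise limits. It also passes to finite partial infima: fix a near-optimal value of the eliminated variable at $v$. So surrogate costs of gadgets are smooth. We also use the standard inequalities
$$\|\nabla H(v)\|^2\le2\beta\,(H(v)-\inf H),\tag{10}$$
$$\|\nabla H(v)-\nabla H(v')\|^2\le\beta\,\langle\nabla H(v)-\nabla H(v'),v-v'\rangle.\tag{11}$$

A *collision* is an instance with two nodes $x^+,x^-$ such that

- every optimal labelling gives them different predictions, and
- the constraint $g(x^+)=g(x^-)$ does not change $\inf\mathcal R_I$.

A collision rules out consistency with a tuned decoder.

*Proof of Theorem 4.3.* We construct a collision in five steps.

**1st step. Remove directions of escape to infinity.** For $h\in\mathbb R^k$, write $h^{(r)}=(h,\dots,h)$. Let $W$ be the subspace of those $h$ for which $S(v+th^{(r)},y)=S(v,y)$ for all $v,t,y$. Let $V=W^\perp$ and
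$$D(v)=\textstyle\sum_yS(v^{(r)},y).$$

Suppose that $D$ is not coercive on $V$. Then it is bounded on a ray with direction $h\in V\setminus\{0\}$. By nonnegativity, so is each summand. A finite convex function that is bounded above on one ray is nonincreasing on all parallel rays. We may therefore define
$$S'(v,y)=\lim_{t\to\infty}S(v+th^{(r)},y).$$
This is a smooth convex surrogate, and its invariance subspace contains $W$ and $h$.

On every instance, $\mathcal R'_I(g)=\inf_t\mathcal R_I(g+th)$. Translating $g$ preserves the constraint $g(x^+)=g(x^-)$. Hence a collision for $S'$ is a collision for $S$. After at most $k$ such replacements, we may assume that $D$ is coercive on $V$. The case $V=\{0\}$ is allowed.

**2nd step. Make the link coercive.** The function $D$ is the surrogate cost of the one-node gadget with terms $(x,\dots,x,y)$ for $y\in\mathcal Y$. Add a multiple of $u_a$ or $u_b$ so that its cost is the same at $a$ and at $b$. Attach a small multiple of the result to both terminals of the link, and rescale. The conclusion of Lemma C.4 still holds, and now
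$$F(v,v')\ge\varepsilon\,(D(v)+D(v'))$$
for some $\varepsilon>0$.

One-terminal surrogate costs are invariant under $W$, and $F(v+h,v'+h)=F(v,v')$ for $h\in W$. On $V\times V$, define
$$H(v,v')=\inf_{h\in W}F(v,v'+h)-\inf F.$$
This function is convex, symmetric and coercive, and has a $\beta$-Lipschitz gradient for some $\beta>0$. Its minimum is $0$. By symmetry and convexity, the minimum is attained at a diagonal point $(v^\circ,v^\circ)$.

**3rd step. Chains transmit preferences exactly.** For $n\ge1$ and $c\in\{a,b\}$, join consecutive nodes of $x_0,\dots,x_n$ by links. Attach the gadget with cost $u_c$ at $x_n$, and make $x_0$ the only terminal.

A labelling that is not constantly $a$ or constantly $b$ along the chain pays at least $1$ extra on some link. Since $u_c$ varies by at most $\frac14$, the cost of the chain at $z\in\{a,b\}$ is $n\min e+u_c(z)$. At any other $z$ it is larger than both of these values.

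Thus the chain prefers $a$ to $b$ by an amount that does not depend on $n$:
$$\delta_c=u_c(b)-u_c(a),\qquad\delta_a>0>\delta_b.$$
Glue finitely many weighted chains at their terminals. The terminal is then forced to $a$ if the weighted sum of the $\delta_c$ is positive, and to $b$ if it is negative.

**4th step. Smooth surrogates forget the far end.** The increments of the $W$-components of the scores along a chain can be optimized independently. So, up to an additive constant, the surrogate cost of the chain at $v\in V$ is
$$U_{n,c}(v)=\min_{v_1,\dots,v_n\in V}\ \sum_{i=0}^{n-1}H(v_i,v_{i+1})+U_c(v_n),\qquad v_0=v.$$
The minimum is attained by coercivity. Moreover,
$$0\le\min_{v'}H(v,v')\le U_{n,c}(v)\le M(v):=H(v,v^\circ)+\max_{c'\in\{a,b\}}U_{c'}(v^\circ).\tag{12}$$
Only the first summand depends on $v$. Hence $U_{n,c}$ has a $\beta$-Lipschitz gradient, and $\nabla U_{n,c}(v)=\nabla_1H(v,v_1)$ for any optimal path.

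We claim that, for every $v\in V$,
$$\nabla U_{n,a}(v)-\nabla U_{n,b}(v)\longrightarrow0\qquad(n\to\infty).\tag{13}$$

Let $(v_i)$ and $(v'_i)$ be optimal paths for $c=a$ and $c=b$. By (12), $H\le M(v)$ on each of their links. So both paths lie in a ball whose radius $R$ does not depend on $n$. Also, some $j\le n-1$ satisfies
$$H(v_j,v_{j+1})+H(v'_j,v'_{j+1})\le2M(v)/n.$$

Put $s_i=v_i-v'_i$ and
$$(\alpha_i,\gamma_i)=\nabla H(v_i,v_{i+1})-\nabla H(v'_i,v'_{i+1}).$$
We have $s_0=0$. Optimality of the paths gives $\gamma_{i-1}+\alpha_i=0$ for $1\le i\le n-1$. Summing (11) over the first $j+1$ links therefore telescopes:
$$\|\alpha_0\|^2\le\beta\sum_{i=0}^j\big(\langle\alpha_i,s_i\rangle+\langle\gamma_i,s_{i+1}\rangle\big)=\beta\,\langle\gamma_j,s_{j+1}\rangle.$$
By (10), $\|\gamma_j\|\le4\sqrt{\beta M(v)/n}$, while $\|s_{j+1}\|\le2R$. Since $\alpha_0$ is the difference in (13), the claim follows.

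**5th step. Cancel the gradient exactly.** This step is related to the feasible-subspace argument of Ramaswamy & Agarwal (2016). Let
$$p_{n,a}=2^{-n}|\delta_b|,\qquad p_{n,b}=2^{-n}\delta_a.$$
By (12), the function $\sum_{n,c}p_{n,c}U_{n,c}$ is finite, convex and coercive on $V$. Let $\bar v$ be a minimizer. By (10) and (12), the gradients $\nabla U_{n,c}$ are locally bounded uniformly in $n$, so the sum can be differentiated term by term. The vectors
$$\xi_{n,c}=\big(\nabla U_{n,c}(\bar v),\ \delta_c\big)\in V\times\mathbb R$$
thus satisfy
$$\textstyle\sum_{n,c}p_{n,c}\,\xi_{n,c}=0.\tag{14}$$

Their finite nonnegative combinations fill their linear span. Otherwise this convex cone would lie in a closed half-space of the span. Some linear functional would then be nonnegative on every $\xi_{n,c}$ and positive on one, contradicting (14).

The span is finite-dimensional, hence closed. By (13), it contains
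$$\lim_n\,(\xi_{n,a}-\xi_{n,b})=(0,\ \delta_a-\delta_b).$$
Consequently, both $(0,1)$ and $(0,-1)$ are finite nonnegative combinations of the $\xi_{n,c}$.

Glue chains with these two sets of weights to obtain two gadgets, with terminals $x^+$ and $x^-$. By the third step, optimal labellings give $x^+$ the prediction $a$ and $x^-$ the prediction $b$. Both surrogate costs are convex, invariant under $W$, and have zero gradient at $\bar v$. So both are minimized at $\bar v$, and the disjoint union of the two gadgets is a collision. ∎
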